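# Phase Transitions of the Best-So-Far MMAS on Jump Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The ant algorithms MMAS and MMAS\* differ only in that MMAS lets a solution of equal fitness replace the best-so-far solution. This is known to help on plateaus. We show that it can also carry the algorithm across a valley of low fitness, although no worse solution is ever rewarded. For constants $k\ge2$ and $c>0$ and the evaporation factor $\rho=c/\ln n$, the expected optimization time of MMAS on $\mathrm{Jump}_k$ is
$$n^{1+\sum_{j=1}^{k-1}\max\{0,\,1-\alpha_j/c\}+o(1)},$$
where $\alpha_1>\alpha_2>\dots$ are explicit positive constants. It is $\Theta(n\log n)$ if $c<\alpha_{k-1}$, whereas MMAS\* needs time $n^{k-o(1)}$ for every $c$. For growing $k$ and $n^{-1/3}\le\rho\le\kappa/(k^4\ln n)$, with $\kappa$ a small constant, we prove the bound $O((n\log k)/\rho+e^k)$ for MMAS.

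## 1 Introduction

Ant Colony Optimization (ACO) stores its experience in pheromone values. In the MAX-MIN ant system of Stützle and Hoos (2000), these values are kept between two borders. If the best-so-far solution is rewarded in every iteration and remains unchanged for a while, all pheromones reach their borders, and the algorithm then samples like the (1+1) EA. The first runtime analyses of such ant systems rest on this observation (Gutjahr and Sebastiani, 2008).

Neumann, Sudholt and Witt (2007) compare two variants: MMAS\*, which accepts only strict improvements, and MMAS, which also accepts ties. They show that ties help on the plateau of Needle. They also show that neither variant has the phase transition of the earlier 1-ANT on simple unimodal functions. Kötzing, Neumann, Sudholt and Wagner (2011) continue this study on linear functions and obtain the bound $O(n\log n+n/\rho)$ for both variants on OneMax.

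In the upper bounds for unimodal and linear functions, the pheromone fluctuations caused by ties are a difficulty to be overcome. We ask whether these fluctuations can get MMAS out of a local optimum. The natural test case is $\mathrm{Jump}_k$, whose local optima all have Hamming distance $k$ from the global optimum. A walk among them is useless to the (1+1) EA, which needs time $\Theta(n^k)$ for $k\ge2$ (Droste, Jansen and Wegener, 2002).

Other heuristics are known to do better. The compact genetic algorithm has a runtime bound containing the factor $e^{4k}$ (Hasenöhrl and Sutton, 2018), and it succeeds in time $O(n\log n)$ with high probability if $k\le\frac1{20}\ln n-1$ (Doerr, 2021). Closest to our work, Benbaki, Benomar and Doerr (2021) prove an $O(n\log n)$ bound for small logarithmic $k$ and a non-elitist ant system with two ants, iteration-best update and $\rho=\Theta(1/(\sqrt n\log n))$. Genetic algorithms can exploit diversity among the local optima, which leads to bounds with exponential term $4^k$ (Jansen and Wegener, 2002; Dang et al., 2016). Opris, Lengler and Sudholt (2024) prove such a bound for realistic crossover probabilities and show that it is tight for their algorithm. Voting mechanisms are faster still (e.g., Rowe and Aishwaryaprajna, 2019). We are not aware of an analysis of the best-so-far MMAS on these functions.

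We show that ties alone enable a single elitist ant to cross the valley. For constant $k$ and $\rho=c/\ln n$, we determine the exponent of the expected optimization time for every constant $c>0$. As $c$ decreases, it falls from almost $k$ to $1$ through $k-1$ phase transitions. For growing $k$ and $n^{-1/3}\le\rho\le\kappa/(k^4\ln n)$, the exponential term is $\Theta(e^k)$, which is below the $4^k$ of the genetic algorithms. For $k=\omega(1)$ within the range of Doerr's result, our bound is weaker than his by a polylogarithmic factor.

The effect comes from the lower pheromone border. It makes a constructed solution contain about $k+1$ zeros on average, while an accepted one contains exactly $k$. Selection therefore works slightly against every single zero, and the pheromone for the $k$ zeros spreads over many bits. Once it is spread thinly, the optimum is constructed with probability about $e^{-k-1}$. Random fluctuations work in the other direction and can freeze a zero at its border. Each phase transition marks the point where freezing one more zero becomes faster than releasing one.

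Section 2 defines the algorithms. Section 3 follows them until they reach the local optima and settles the case of MMAS\*. Section 4 analyzes how MMAS leaves the local optima. We end with some conclusions.

## 2 Algorithms

Let $q_i$ be the pheromone value on the 0-edge of bit $i$ in the usual chain construction graph. A solution is constructed by setting each bit $i$ to 0 independently with probability $q_i$. We write $z_i=1-x_i^*$, where $x^*$ is the best-so-far solution. A pheromone update replaces each $q_i$ by the point of $[1/n,1-1/n]$ closest to $(1-\rho)q_i+\rho z_i$.

**Algorithm 1 (MMAS)**

1. Set $q_i=1/2$ for all $i$. Construct $x^*$ and update the pheromones.
2. Construct a solution $x$.
3. If $f(x)\ge f(x^*)$, set $x^*:=x$.
4. Update the pheromones with respect to $x^*$ and go to step 2.

**Algorithm 2 (Acceptance condition for MMAS\*)**

3. If $f(x)>f(x^*)$, set $x^*:=x$.

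For a string $x$ with $d$ zeros, let
$$\mathrm{Jump}_k(x)=\begin{cases}n+k-d&\text{if }d=0\text{ or }d\ge k,\\ d&\text{otherwise.}\end{cases}$$
The strings with exactly $k$ zeros form the *plateau*. The *optimization time* $T$ is the number of solutions constructed until $1^n$ appears. Like Opris, Lengler and Sudholt (2024), we run the algorithms with the fitness of $1^n$ changed to 0, which does not affect $T$. Throughout, $n$ is sufficiently large, and a prime denotes the value after the next iteration.

It is useful to follow the pheromones without borders as well. The *load* $y_i$ starts at $1/2$ and is updated by $y_i'=(1-\rho)y_i+\rho z_i'$. Let $Y=\sum_i y_i$. Induction shows
$$(1-1/n)\,y_i\le q_i\le(1-1/n)\,y_i+1/n.\tag{1}$$
In particular, $|q_i-y_i|\le1/n$. Moreover, every string is constructed with at least $(1-1/n)^n\ge1/4$ times the probability it would have with $y$ in place of $q$.

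Bit $i$ is *frozen* if $q_i=1-1/n$. A frozen bit is 0 in $x^*$, and it stays frozen as long as all constructed solutions set it to 0. Let
$$L=\lceil3(\ln n)/\rho\rceil .$$
A bit that has been 0 in $x^*$ for $L$ updates is frozen and has $y_i\ge1-n^{-3}$. A bit that has been 1 for $L$ updates has $q_i=1/n$ and $y_i\le n^{-3}$. A state is *settled* if the last $L$ updates rewarded points of the plateau. Then $|Y-k|\le n^{-2}$, and all later states are settled too.

A *Bernoulli sum* is a sum $S$ of independent 0/1 variables with success probabilities $r_i$. Let $\mu$ be its mean and $\sigma^2$ its variance. Besides standard tail inequalities, we use three facts.

- **Local limit theorem** (see Pitman, 1997). Uniformly in the integer $l$, $\sigma\operatorname{Prob}(S=l)=(2\pi)^{-1/2}e^{-(l-\mu)^2/(2\sigma^2)}+O(1/\sigma)$.
- **Le Cam's inequality** (Le Cam, 1960). The total variation distance between $S$ and $\mathrm{Poi}(\mu)$ is at most $\sum r_i^2$.
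- **Hoeffding's comparison.** For integers $b\le\mu\le b'$, $\operatorname{Prob}(b\le S\le b')\ge\operatorname{Prob}(b\le\mathrm{Poi}(\mu)\le b')$. Hoeffding (1956, Theorem 5) proves this with the binomial distribution of equal mean and equally many trials on the right. Our form follows by adding trials of probability 0 and passing to the limit.

## 3 Reaching the Plateau

We first adapt the OneMax bound of Kötzing et al. (2011), following their idea of tracking the sum of the pheromones. Here improvements must also avoid the valley.

**Lemma 1** *Let $1\le h\le d\le n$ be integers with $|Y-d|\le1/8$. The next solution has between $d-h$ and $d-1$ zeros with probability $\Omega(\min\{d/n,h/\sqrt n\})$. For $d\ge2$, this remains true if a prescribed frozen bit is also required to be 0.*

**Proof:** The number of zeros has mean within $9/8$ of $d$ and some variance $\sigma^2\le n$. If $\sigma$ exceeds a large constant, the local limit theorem gives probability $\Omega(\min\{1,h/\sigma\})$. The additional requirement costs at most $1/n$.

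Otherwise, write $q_i=1/n+(1-2/n)r_i$. We can construct the solution by drawing zeros with probabilities $r_i$ and then flipping each bit with probability $1/n$. The number $S$ of zeros before flipping has variance at most $\sigma^2=O(1)$. By (1),
$$Y-\frac{n-Y}{n-2}\le E(S)\le Y+\frac{Y}{n-2}.$$

If $d\le n/2$, then $d-2\le E(S)\le d+3/4$. The inequalities of Cantelli and Chebyshev give $\operatorname{Prob}(d-C\le S\le d)=\Omega(1)$ for a constant $C$. From each such value, flipping leads to exactly $d-1$ zeros with probability $\Omega(d/n)$, since it suffices to flip one of $d$ zeros or at most $C$ of at least $n/2$ ones.

If $d>n/2$, we similarly get $\operatorname{Prob}(d\le S\le d+C)=\Omega(1)$, and flipping the right number of zeros has constant probability. In both cases a frozen bit has $r_i=1$, and sparing it costs only a constant factor. ∎

**Lemma 2** *For $2\le k\le\sqrt n$, both algorithms reach the plateau in expected time $O(n\log n+n/\rho)$.*

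**Proof:** Let $d$ be the number of zeros of $x^*$. It cannot decrease while $d<k$ and cannot increase afterwards, so its total variation is at most $2n$. Since
$$|Y'-d'|\le(1-\rho)\bigl(|Y-d|+|d'-d|\bigr),$$
the sum of $|Y-d|$ over all iterations is $O(n/\rho)$. Hence only $O(n/\rho)$ iterations have $|Y-d|>1/8$.

For the others we apply Lemma 1 with $h=d-k$. The levels $d>k$ contribute $O\bigl(\sum_{d>k}(n/d+\sqrt n/(d-k))\bigr)=O(n\log n)$. With zeros and ones exchanged and $h=1$, each level $d<k$ contributes $O(\sqrt n)$. ∎

For the lower bounds, we need the plateau to be reached in an unfavorable state.

**Lemma 3** *Let $k\ge2$ and $c>0$ be constants and $\rho=c/\ln n$. For both algorithms, $E(T)=\Omega(n\log n)$. With probability $(\log n)^{-O(1)}$, a settled state with a frozen bit is reached before time $T$.*

**Proof:** Let $H=\sum y_i(1-y_i)$ and $H_0=\ln^4n$. For a constructed solution with zero indicators $\zeta_i$, put $A=\sum(1-2y_i)(\zeta_i-y_i)$. Then
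$$\sum(\zeta_i-y_i)^2=H+A,\qquad\|\zeta-y\|_1=2H+A.$$
By (1), $|E(A)|\le1$ and $\operatorname{Var}(A)\le H+1$. By Bernstein's inequality, with probability $1-o(1)$ all of the first $n^2$ solutions satisfy $|A|\le(\rho/2)\max\{H,H_0\}$. We consider such a run.

If a solution is accepted and rewarded $\ell$ times, $y$ moves to $y+\gamma(\zeta-y)$, where $\gamma=1-(1-\rho)^\ell\in[\rho,\rho\ell]$. The new value of $H$ is $(1-\gamma^2)H+\gamma(1-\gamma)A$. For $H<H_0$ this is at most $2H_0$. For $H\ge H_0$ it is at most
$$(1-\gamma)(1+\gamma+\gamma^2/2)H\le(1-\gamma)e^\gamma H\le e^{-\ell\rho^2/2}H.$$
Thus $H\le\max\{2H_0,ne^{-t\rho^2/2}\}$ at each time $t\le n^2$. The distance $\|z-y\|_1$ is at most three times this bound, because it shrinks by the factor $1-\gamma$ while the solution is kept.

From time $t_1=\lceil2(\ln n)/\rho^2\rceil$ on, each new solution therefore differs from $x^*$ in at most $12H_0$ bits. From time $t_1+L$ on, all but $12H_0L=O(\log^6n)$ zeros of $x^*$ are frozen.

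With probability $1-o(1)$, the number of zeros in each of the first $t_1+L=O(\log^3n)$ solutions is within $\sqrt n\ln n$ of the current $Y$. As $Y$ is a convex combination of $n/2$ and earlier such numbers, all these solutions have at least $n/3$ zeros. So at least $n/4$ bits are frozen at time $t_1+L$. Each of them independently receives only zeros in the next $\lceil(n\ln n)/2\rceil$ solutions with probability $\Omega(n^{-1/2})$. This proves the first claim.

Now consider the first time at which $x^*$ has at most $D=\lceil\ln^7n\rceil$ zeros. By Lemma 2, it comes before time $n^2$ with probability $1-o(1)$. By the above, with probability $1-o(1)$ the optimum has not yet been constructed, $x^*$ has at least $D-12H_0$ zeros, and some bit is frozen.

Condition on this bit being 0 in the next $t_2=\lceil Cn\ln\ln n\rceil$ solutions. This event has probability $(1-1/n)^{t_2}=(\log n)^{-O(1)}$ and does not change how the other bits are drawn. After $L$ iterations on one level, Lemma 1 applies. With the bit held at 0, the expected time to a settled state is therefore $O(DL+n\log D)$. For a large constant $C$, Markov's inequality completes the proof. ∎

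A further lower bound is immediate. For $k\le\sqrt n$, the first solution has at least $k$ zeros with probability $1-o(1)$. Then $Y\ge k$ holds forever, and in each iteration
$$\operatorname{Prob}(x=1^n)\le e^{-\sum q_i}\le e^{1-k}.\tag{2}$$

**Theorem 1** *The expected optimization time of MMAS\* on $\mathrm{Jump}_k$ is $n^{k-o(1)}$ if $k\ge2$ and $c>0$ are constants and $\rho=c/\ln n$. It is $\Theta(n^k)$ if $2\ln n\le k\le\sqrt n$ and $\rho\ge n^{-1/3}$.*

**Proof:** MMAS\* never exchanges $x^*$ on the plateau. In a settled state all pheromones are at their borders, and the expected remaining time is $\Theta(n^k)$. The upper bounds follow from Lemma 2 and the first lower bound from Lemma 3. In the second case, Lemma 2 and (2) show that with probability $1-o(1)$ a settled state is reached within $n^{3/2}$ iterations and before time $T$. ∎

## 4 Leaving the Plateau

From now on we consider MMAS and assume
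$$n^{-1/3}\le\rho=O\bigl(1/(k^4\log n)\bigr).$$
All states are settled unless we say otherwise.

### 4.1 General Results

The bits at the lower border contribute an approximately Poisson number of zeros. The following lemma shows that, in the presence of this contribution, thinly spread loads are the extreme case. The ratio inequality in its proof is classical (see Darroch, 1964; Samuels, 1965). We write $\pi_j(m)=e^{-m}m^j/j!$.

**Lemma 4** *Let $j\ge1$ be an integer and $m\in[j,j+1]$. Let $S=B+\mathrm{Poi}(1)$, where $B$ is an independent Bernoulli sum with mean $m-1$. Then*
$$\operatorname{Prob}(S=j)\ge\pi_j(m),\qquad\operatorname{Prob}(S=j-1)\le\frac jm\operatorname{Prob}(S=j).$$
*Moreover, if the mean of a Bernoulli sum is an integer, it is a most likely value.*

**Proof:** We have
$$\operatorname{Prob}(S=j)=e^{-1}\sum_{l\ge1}\Bigl(\frac1{l!}-\frac1{(l+1)!}\Bigr)\operatorname{Prob}(j-l\le B\le j).$$
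Every interval contains the mean of $B$, so Hoeffding's comparison gives the first inequality.

We next show by induction on $j$ that every Bernoulli sum $R$ with mean $\mu\ge j$ satisfies $j\operatorname{Prob}(R=j)\ge\mu\operatorname{Prob}(R=j-1)$. This is trivial for $j=0$. Let $R_i$ omit the $i$-th trial. Its mean is at least $j-1$, so $\operatorname{Prob}(R_i=j-1)\ge\operatorname{Prob}(R_i=j-2)$, trivially for $j=1$ and by induction otherwise. Hence $\operatorname{Prob}(R_i=j-1)\ge\operatorname{Prob}(R=j-1)$, and
$$j\operatorname{Prob}(R=j)=\sum_ir_i\operatorname{Prob}(R_i=j-1)\ge\mu\operatorname{Prob}(R=j-1).$$
A limit gives the second inequality. Applying the same inequality to the successes and to the failures gives the last claim. ∎

Fix a bit $i$, omit its index, and put $s=1-y$. Let $w$ and $w^-$ be the probabilities that the other bits receive exactly $k$ and exactly $k-1$ zeros. Then
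$$u=qw^-,\qquad v=(1-q)w,\qquad a=u+v$$
are the probabilities of accepting a solution with $x_i=0$, of accepting one with $x_i=1$, and of accepting at all.

All but at most $kL$ bits have $q_l=1/n$ and $y_l\le n^{-3}$. We apply Le Cam's inequality to them and (1) to the rest. Up to total variation distance $O(\xi)$, where $\xi=kL/n$, the number of zeros outside bit $i$ is distributed as the independent sum
$$\mathrm{Poi}(1)+\sum_{l\ne i}\mathrm{Ber}(y_l).\tag{3}$$
The same holds with bit $i$ included. Changing the loads by at most $n^{-2}$ in total, we may treat their sum as exactly $k$ here. Our assumption on $\rho$ implies $\xi\sqrt k=o(\rho)$.

**Lemma 5** *We have $a\le0.4$, $1/a=O(\sqrt k)$ and $|1/a'-1/a|=O(k\rho)$.*

**Proof:** The Poisson summand gives $a\le1/e+O(\xi)$. Let $\sigma^2=\sum q_l(1-q_l)\in[1-1/n,k+2]$. By Lemma 4 and Chebyshev's inequality, $\sum_l\mathrm{Ber}(y_l)$ equals $k$ with probability $\Omega(1/\sigma)$. So $a=\Omega(1/\sigma)$ by (1).

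Fourier inversion gives
$$\Bigl|\frac{\partial a}{\partial q_i}\Bigr|=|w^--w|\le\frac1{2\pi}\int_{-\pi}^{\pi}|t|\,e^{-(\sigma^2-1/4)(1-\cos t)}\,dt=O(\sigma^{-2}).$$
One update changes the pheromone vector by $O(k\rho)=o(1)$ in the 1-norm, so $\sigma^2$ changes by $o(1)$ along the way. Thus $|a'-a|=O(k\rho/\sigma^2)$, which gives the last claim. ∎

The expected change of the load depends strongly on $z$, because $x^*$ is kept for about $1/a$ iterations. We remove this dependence by a correction term, a standard device in stochastic approximation (Kushner and Yin, 2003). Let
$$X=y+\rho(1/a-1)(z-y)\in[0,1].$$
Since $z'-y'=(1-\rho)(z'-y)$, Lemma 5 yields
$$X'-X=\frac\rho a(z'-z)+\rho(z-y)+O(k\rho^2)\,|z'-y|.\tag{4}$$
Using $E(z'-z)=u-az$, we obtain
$$E(X'-X)=\rho\,(u/a-y)+O(k\rho^2)\,E|z'-y|.\tag{5}$$
By (3) and Lemma 4, $w-w^-\ge sw/(k+1)-O(\xi)$, and hence also $a\le w+O(\xi)$. Therefore
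$$q-\frac ua=q(1-q)\frac{w-w^-}a\ge q(1-q)\Bigl(\frac s{k+1}-o(\rho)\Bigr).\tag{6}$$
This is the selection against single zeros. Together with (1) and (5), it gives
$$E(X'-X)\le-\frac{\rho\,ys^2}{k+1}+O(k\rho^2).\tag{7}$$

Let $I$ be an interval on which $ys^2/(k+1)\ge2g$, where $k\rho=o(g)$, and let $\Delta$ satisfy $\rho\sqrt k=o(\Delta)$. Both $|X-y|$ and $|X'-X|$ are $O(\rho\sqrt k)$. Writing $y(t)$ for the load $t$ iterations from now, Azuma's inequality shows
$$\operatorname{Prob}\bigl(y(0),\dots,y(t-1)\in I,\ y(t)-y(0)\ge\Delta-g\rho t\bigr)\le e^{-\Omega(\Delta^2/(tk\rho^2))}.\tag{8}$$
Replacing $\Delta$ by $\Delta+g\rho t$, we get for every $t$
$$\operatorname{Prob}\bigl(y(0),\dots,y(t-1)\in I,\ y(t)-y(0)\ge\Delta\bigr)\le e^{-\Omega(g\Delta/(k\rho))}.\tag{9}$$

The drift in (7) vanishes near $y=1$. There we use the variance of the process and the effect of the border.

**Lemma 6** *From any settled state, the expected time until a given bit has load at most $1/(4k)$ is $O(n/\rho)$.*

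**Proof:** Let $K=C_0k$ for a large constant $C_0$. Let $\Psi\colon[0,1]\to[0,2]$ be the convex function with $\Psi(0)=0$ and derivative $1+\min\{Kt,1\}$ at $t$. We bound the drift of $\Psi(1-X)$ while $y>1/(4k)$.

If $s\ge1/(2K)$, convexity and (7) give drift $\Omega(\rho/k^3)-O(k\rho^2)\ge\rho^2$.

If $s<1/(2K)$, both $1-X$ and $1-X'$ lie in $[0,1/K]$, where $\Psi(t)=t+Kt^2/2$. Put $p=1-q$, and let $r=1$ if $z=0$ and $r=p$ if $z=1$. By (1), $s\le2p$ and $p-s\ge-2p/n$. Also $E|z'-y|=O(r)$. Hence (5) and (6) give
$$E(X-X')\ge\rho\max\{p-s,0\}-O(k\rho^2r),$$
with a constant independent of $C_0$.

Moreover, $\operatorname{Prob}(z'\ne z)\ge ar/2$. For $z=1$ this follows from (6). For $z=0$ it follows from $u\ge a-p$, $p\le1/K$ and Lemma 5. If $z'\ne z$, then $|X'-X|\ge\rho/(2a)$ by (4). So $E((X'-X)^2)\ge\rho^2r/8$. For large $C_0$ the quadratic term outweighs the error, and the drift is at least $\rho\max\{p-s,0\}+\rho^2r$.

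The drift is thus never negative. It is at least $\rho^2$ if $z=0$ and at least $\rho/(2n)$ if $s\le1/(2n)$. The expected numbers of iterations of these two kinds are at most $2/\rho^2$ and $4n/\rho$. Every other iteration occurs within $L$ iterations after the start or after an iteration with $z=0$. The total is $O(n/\rho+L/\rho^2)=O(n/\rho)$. ∎

We will use the following estimate twice. Consider $N$ consecutive trials. Suppose that a trial starting in a good situation succeeds with conditional probability at least $p$. Suppose also that each trial, with probability at least $1/2$, starts in a good situation or is preceded by a success. Summing over the first success shows that the overall success probability $P$ satisfies $P\ge Np(1/2-P)$. Hence
$$P\ge\min\{1,Np\}/4.\tag{10}$$

### 4.2 Growing Gaps

If $\rho$ is small enough, a load that has become small remains small for a long time.

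**Theorem 2** *There is a constant $\kappa>0$ such that for all $k\ge2$ and $n^{-1/3}\le\rho\le\kappa/(k^4\ln n)$, the expected optimization time of MMAS on $\mathrm{Jump}_k$ is $O((n\log k)/\rho+e^k)$ and $\Omega(e^k)$.*

**Proof:** The lower bound follows from (2). By Lemma 2, a settled state is reached in expected time $O(n/\rho)$. From any settled state, consider a phase of $2W$ iterations, where $W=\lceil C(n\ln k)/\rho\rceil$.

At most $5k^2$ bits start with load above $1/(4k)$. By Lemma 6 and repeated use of Markov's inequality, for large $C$ all of them reach load at most $1/(4k)$ within $W$ iterations with probability at least $3/4$.

Apply (9) with $I=[1/(4k),1/k]$, $g=\Theta(k^{-2})$ and $\Delta=1/(2k)$. The bound is $e^{-\Omega(1/(k^4\rho))}$, which is at most $n^{-6}$ for small $\kappa$. By a union bound over bits and pairs of times, with probability $1-o(1)$ no load crosses $I$ upwards during the phase.

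So, with probability at least $1/2$, all loads are at most $1/k$ throughout the second half of the phase. In such a state the optimum is constructed with probability at least
$$\tfrac14\prod(1-y_l)\ge\tfrac14\exp\Bigl(-Y-\sum y_l^2\Bigr)=\Omega(e^{-k}).$$
By (10), the phase succeeds with probability $\Omega(\min\{1,We^{-k}\})$. The expected time is $O(W+e^k)$. ∎

For example, for $k=\lceil2\ln n\rceil$ and $\rho=\ln^{-6}n$, MMAS needs expected time $\Theta(n^2)$, while MMAS\* needs $\Omega(n^{2\ln n})$.

### 4.3 Constant Gaps

Now let $k\ge2$ and $c>0$ be constants and $\rho=c/\ln n$. If $k-j$ bits are frozen, the others share a total load of about $j$. It will turn out that one of them then freezes at rate about $e^{-\alpha_j/\rho}=n^{-\alpha_j/c}$, while frozen bits are released at rate about $1/n$.

To define $\alpha_j$, let $\varphi(t)=t/(1-e^{-t})$ with $\varphi(0)=1$. This function is positive, and its derivative lies in $(0,1)$. For $y\in[0,1]$, $s=1-y$ and $m=j+s$, put
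$$G_j(\theta,y)=\pi_j(m)\,\varphi(s\theta)-\pi_{j-1}(m)\,\varphi(-y\theta)-\theta .$$
We have $\pi_{j-1}(m)=(j/m)\pi_j(m)$ and $\pi_j(m)\le1/e$. Thus $G_j(0,y)=(s/m)\pi_j(m)$, and $\partial G_j/\partial\theta$ lies in $[-1,\pi_j(m)-1]$. So $G_j(\cdot,y)$ has a unique zero $\theta_j(y)$. It is smooth in $y$ and satisfies
$$\frac sm\pi_j(m)\le\theta_j(y)\le\frac sm\cdot\frac{\pi_j(m)}{1-\pi_j(m)}\le0.8\,\pi_j(m).\tag{11}$$

**Definition 1** *For $j\ge1$, let $\alpha_j=\int_0^1\theta_j(y)\,dy$. Let*
$$e_k(c)=1+\sum_{j=1}^{k-1}\max\{0,\,1-\alpha_j/c\}.$$

The $\alpha_j$ are strictly decreasing. Indeed, $G_j+\theta=\pi_j(m)\bigl(\varphi(s\theta)-(j/m)\varphi(-y\theta)\bigr)$, and for $s>0$ and $\theta\ge0$ both factors are positive and decrease with $j$. For the first factor, note that $\pi_{j+1}(m+1)/\pi_j(m)$ increases in $m\in[j,j+1]$ up to $e^{-1}(1+\frac1{j+1})^{j+1}<1$.

By (11) and Stirling's formula, $\alpha_j\sim(8\pi)^{-1/2}j^{-3/2}$. Numerically, $\alpha_1\approx0.113$, $\alpha_2\approx0.053$ and $\alpha_3\approx0.032$.

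Below, $\eta$ and $\varepsilon$ are small positive constants. The constants hidden in $O(\eta)$, $O(\eta\ln(1/\eta))$ and $O(\varepsilon)$ depend only on $k$ and $c$. Other constants may also depend on $\eta$ and $\varepsilon$.

**Lemma 7** *For every constant $\varepsilon\in(0,1/2)$ there is a time $t=O(1/\rho)$ with the following property. From any settled state, with probability $1-o(1)$, every bit that starts with load at most $1-\varepsilon$ has load at most $\varepsilon$ after $t$ iterations.*

**Proof:** Take $I=[\varepsilon/2,1-\varepsilon/2]$, a corresponding constant $g$, and $t=\lceil2/(g\rho)\rceil$. A load violating the claim either stays in $I$ throughout or increases by at least $\varepsilon/4$ during a stay in $I$. By (8) with $\Delta=1$ and by (9), each such event has probability $e^{-\Omega(1/\rho)}=n^{-\Omega(1)}$. There are $O(\log^2n)$ pairs of times, and only $O(1)$ loads lie in $I$ at any starting time. ∎

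Fix $j\in\{1,\dots,k-1\}$, a set $F$ of $k-j$ bits with loads at least $1-\varepsilon$, and a bit $i\notin F$. Up to total variation distance $O(\varepsilon)$, the bits of $F$ contribute exactly $k-j$ to (3), and the remaining Bernoulli sum has mean $j-y$. With $m=j+s$, Lemma 4 gives
$$w\ge\pi_j(m)-O(\varepsilon),\qquad w^-\le(j/m)\,w+O(\varepsilon).\tag{12}$$
Let $U=\sum_{l\notin F\cup\{i\}}y_l^2$. If $U\le\varepsilon$, Le Cam's inequality shows that these bounds are tight:
$$w=\pi_j(m)+O(\varepsilon),\qquad w^-=\pi_{j-1}(m)+O(\varepsilon).\tag{13}$$

We turn them into bounds on freezing by an exponential martingale and a change of measure, as is usual in large deviation theory (Freidlin and Wentzell, 1984). For $\eta\le0.1$ and $\lambda\in\{1-\eta,1+\eta\}$, let
$$\theta=\lambda\theta_j(y),\qquad\Phi(y)=\lambda\int_0^y\theta_j(t)\,dt,\qquad M=\frac{e^{\Phi(y)/\rho}}{1-(1-a)e^{\theta(z-y)}}.$$

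**Lemma 8** *In this situation, let $y\in[\eta,1-\eta]$ and let $\varepsilon$ be sufficiently small in terms of $\eta$. Then $M$ and $M'$ are positive and of order $\Theta(e^{\Phi(y)/\rho})$. Furthermore:*

*(a) If $\lambda=1-\eta$, then $E(M')\le M$.*

*(b) If $\lambda=1+\eta$ and $U\le\varepsilon$, then $E(M')\ge(1+\gamma)M$ for a constant $\gamma>0$.*

**Proof:** Put $A_1=1-e^{-\theta s}$ and $A_0=e^{\theta y}-1$. For $b\in\{0,1\}$, let $h_b=1/(1-(1-a)e^{\theta(b-y)})$. Then
$$e^{\theta s}h_1=\frac1{a-A_1},\qquad e^{-\theta y}h_0=\frac1{a+A_0}.$$
By (11) and (12), $a-A_1\ge v-\theta s\ge0.12\,s\,\pi_j(m)-O(\varepsilon)$. Thus $h_0$ and $h_1$ lie between positive constants. They change by $O(\rho)$ in one iteration, since $a$ and $y$ do. This proves the first claim and shows
$$M'e^{-\Phi(y)/\rho}=e^{\theta(z'-y)}h_{z'}+O(\rho).$$
Using $(1-a)e^{\theta(z-y)}h_z=h_z-1$ and $a=u+v$, we get
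$$\begin{aligned}E(M'-M)\,e^{-\Phi(y)/\rho}&=\frac u{a-A_1}+\frac v{a+A_0}-1+O(\rho)\\&=-\frac{A_0A_1}{(a-A_1)(a+A_0)}\Bigl(\frac v{A_1}-\frac u{A_0}-1\Bigr)+O(\rho).\end{aligned}$$
The fraction in front is $\Theta(1)$, and
$$\theta\Bigl(\frac v{A_1}-\frac u{A_0}-1\Bigr)=w\,\varphi(s\theta)-w^-\varphi(-y\theta)-\theta+O(1/n).$$
Since $\varphi(s\theta)\ge1\ge\varphi(-y\theta)>0$, (12) shows that this is at least $G_j(\theta,y)-O(\varepsilon)$. Under (13) it equals $G_j(\theta,y)+O(\varepsilon)$.

Finally, $G_j(\lambda\theta_j(y),y)$ has the sign of $1-\lambda$ and absolute value at least $(1-1/e)\eta\,\theta_j(y)$. By (11), this is bounded away from zero on $[\eta,1-\eta]$. Both claims follow for small $\varepsilon$. ∎

**Theorem 3** *Let $k\ge2$ and $c>0$ be constants. Choosing $\rho=c/\ln n$, the expected optimization time of MMAS on $\mathrm{Jump}_k$ is at most $n^{e_k(c)+o(1)}$. If $c<\alpha_{k-1}$, it is $O(n\log n)$.*

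**Proof:** Fix a small $\eta$, and then $\varepsilon\le\min\{\eta/4,1/(k+2)\}$ small enough for Lemma 8. Call a state *$j$-loose* if at most $k-j$ loads exceed $1-\varepsilon$, and *$j$-spread* if at most $k-j$ loads exceed $\varepsilon$. By Lemma 7, a $j$-loose state becomes $j$-spread within $O(1/\rho)$ iterations with probability $1-o(1)$. In a $k$-spread state, the optimum is constructed with probability $\Omega(1)$.

If a state is not 1-loose, exactly $k$ loads exceed $1-\varepsilon$. When the first of them falls to at most $1-\varepsilon$, the remaining bits have total load at most $k\varepsilon+o(1)$, so the state is 1-loose. By Lemma 6, this happens within $O(n/\rho)$ iterations with probability at least $1/2$.

Now start in a $j$-spread state, where $1\le j\le k-1$. Choose a set $F$ of $k-j$ bits containing all those with load above $\varepsilon$. Let $\tau$ be the first time a load in $F$ is at most $1-\varepsilon$. Let $\tau^*$ be the first time a load outside $F$ exceeds $1-\eta$. If $\tau<\tau^*$, the state at time $\tau$ is $(j+1)$-loose.

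In each iteration at most $k$ loads enter $[\eta,1-\eta]$ from below. For each such entry outside $F$, we apply Lemma 8(a) until the load leaves the interval or time $\tau$ is reached. By optional stopping, it leaves at the top by time $\tau$ with probability $O(e^{-(\Phi(1-\eta)-\Phi(\eta))/\rho})$. Therefore, for all $t$,
$$\operatorname{Prob}(\tau^*\le\min\{\tau,t\})\le t\,n^{-\beta},\qquad\text{where }\beta=\alpha_j/c-O(\eta)<\alpha_j/c.\tag{14}$$

If $\alpha_j>c$, we may assume $\beta>1$. By Lemma 6, $\tau=O(n/\rho)$ with probability at least $1/2$. By (14), a $(j+1)$-loose state is reached in this time with constant probability.

If $\alpha_j\le c$, we divide the next $n^\beta/2\le n$ iterations into blocks of length $\ell=\lceil2\varepsilon/\rho\rceil$. Consider a block starting before $\min\{\tau,\tau^*\}$, and pick a bit of $F$. With probability $v\ge w/n=\Omega(1/n)$, the first iteration accepts a solution in which this bit is 1. By Lemma 5, all further solutions in the block are rejected with probability at least $2^{-\ell}=n^{-O(\eta)}$. In that case, the load of the bit ends at most $e^{-2\varepsilon}\le1-\varepsilon$, and all loads outside $F$ are at most $1-\eta+3\varepsilon\le1-\varepsilon$. So the state is $(j+1)$-loose. By (14), the estimate (10) applies to the blocks. Hence a $(j+1)$-loose state is reached with probability at least $n^{\alpha_j/c-1-O(\eta)}$.

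We combine these steps for $j=1,\dots,k-1$. From any settled state, a phase of $O(n/\rho)$ iterations finds the optimum with probability at least $n^{1-e_k(c)-O(\eta)}$. If $c<\alpha_{k-1}$, only the first case occurs and the probability is constant. Repeating phases and adding the time from Lemma 2 proves both bounds, as $\eta$ can be arbitrarily small. ∎

For the matching lower bound, we must show that freezing is as fast as (14) permits. This requires the other loads to remain small during the unlikely event that one load climbs.

**Lemma 9** *Let $\delta>0$ be a constant and $1\le j\le k-1$. Consider a settled state with exactly $k-j$ frozen bits. With probability at least $n^{-\alpha_j/c-\delta}$, these bits stay frozen for the next $3L$ iterations and a further bit is frozen at the end.*

**Proof:** Let $F$ be the set of frozen bits. We choose a small $\eta$, then $\varepsilon$ as in Lemma 8, and finally a much smaller constant $\varepsilon_1\le\eta$.

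*Completing the freezing.* Suppose that within $L$ iterations some bit $i\notin F$ has load above $1-\eta$ while $F$ is still frozen. The next iteration gives $z_i=1$ and keeps $F$ frozen with probability at least $a-\eta-O(1/n)=\Omega(1)$. By (1), all remaining solutions are 0 on $F\cup\{i\}$ with probability at least
$$(1-1/n)^{3kL}\prod_{t\ge0}\bigl(1-\eta(1-\rho)^t\bigr)\ge n^{-O(\eta)}.$$
Then bit $i$ freezes. It remains to reach such a state when all loads outside $F$ start at most $1-\eta$. By Lemma 7, with probability $1-o(1)$ they are all at most $\varepsilon_1$ after $O(1/\rho)$ iterations, with $F$ still frozen. We count time from there and pick a bit $i\notin F$ with $z_i=1$.

*A change of measure.* Let $\lambda=1+\eta$ and $\ell=\lceil3\eta/\rho\rceil$. Let $\tau$ be the first time at which $U>\varepsilon$, or a bit of $F$ is not frozen, or, from time $\ell$ on, $y_i\notin[\eta,1-\eta]$. Up to time $\tau$, define a measure $\widetilde P$ as follows. In the first $\ell$ iterations, bit $i$ is set to 0 and the other bits are drawn as usual. Afterwards, each solution is drawn with density $M'/E(M')$ relative to its original distribution.

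If the process has not stopped earlier, then $2\eta\le y_i<1-\eta$ at time $\ell$. From then on, Lemma 8(b) gives
$$\widetilde E(1/M')=\frac1{E(M')}\le\frac1{(1+\gamma)M}.$$
So $(1+\gamma)^t/M_t$ is a supermartingale under $\widetilde P$. As $M_t/M_\ell=e^{O(1/\rho)}$, we have $\widetilde P(\tau>C/\rho)=o(1)$ for a large constant $C$. The load leaves its interval at the bottom with probability $O(e^{-(\Phi(2\eta)-\Phi(\eta))/\rho})=o(1)$.

*The other loads.* There is a constant $C_1$ such that, under $\widetilde P$ and before $\tau$, a solution is accepted with probability at least $1/C_1$, and each value of a bit $l\ne i$ has at most $C_1$ times its original probability. In the first $\ell$ iterations this follows from (13), since the acceptance probability is $w^-$. Later it holds because the density lies between positive constants. In particular, $F$ stays frozen until time $\min\{\tau,C/\rho\}$ with probability $1-o(1)$.

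Let $Z=\sum y_lz_l$ and $Z^+=\sum y_lz_l'$, where both sums run over $l\notin F\cup\{i\}$. Then
$$U'\le U+2\rho Z^++k\rho^2,\qquad Z'\le Z^++k\rho.$$
Distinguishing rejection and acceptance gives
$$\widetilde E(Z^+)\le(1-1/C_1)Z+C_1U+O(1/n).$$
Put $N=U+2C_1\rho Z+\rho$. Since $(1+C_1)(1-1/C_1)\le C_1$, these inequalities imply $\widetilde E(N')\le(1+C_2\rho)N$ for a constant $C_2$. Initially $N\le k\varepsilon_1+o(1)$. By the maximal inequality for supermartingales, $U$ exceeds $\varepsilon$ by time $\min\{\tau,C/\rho\}$ with probability at most
$$e^{CC_2}(k\varepsilon_1+o(1))/\varepsilon .$$
The constants $C$ and $C_2$ do not depend on $\varepsilon_1$, so we can make this at most $1/4$.

*The original measure.* With $\widetilde P$-probability at least $1/2$, the process thus stops by time $C/\rho$ with $y_i>1-\eta$ and $F$ frozen. Before the $t$-th of the first $\ell$ iterations, $q_i\ge(1-1/n)(1-(1-\rho)^t)\ge\rho t/2$. Also $E(M')\ge M$ in the later iterations. On every such path, the ratio of the original probability to the probability under $\widetilde P$ is therefore at least
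$$\prod_{t=1}^{\ell}\frac{\rho t}2\cdot\frac{M_\ell}{M_\tau}\ge\Bigl(\frac{\rho\ell}{2e}\Bigr)^{\ell}\,\Omega\bigl(e^{-(1+\eta)\alpha_j/\rho}\bigr)\ge n^{-\alpha_j/c-O(\eta\ln(1/\eta))}.$$
For small $\eta$, the lemma follows. ∎

**Theorem 4** *Let $k\ge2$ and $c>0$ be constants. Choosing $\rho=c/\ln n$, the expected optimization time of MMAS on $\mathrm{Jump}_k$ is at least $n^{e_k(c)-o(1)}$.*

**Proof:** By Lemma 3, it suffices to prove the bound from a settled state with a frozen bit. Divide time into phases of length $3L$. At the beginning of each phase, let $J$ be $k$ minus the number of frozen bits. We set $J=k$ if the optimum has been constructed, and we stop as soon as $J=k$.

For $J$ to increase by at least $l$ in one phase, at least $l$ frozen bits must each be set to 1 in some solution. Until this happens to a bit, it is set to 1 independently with probability $1/n$ per iteration. So such an increase has probability at most $(3kL/n)^l$.

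Fix $\delta>0$ and put
$$b_j=\max\{2,n^{1-\alpha_j/c-2\delta}\},\qquad V(0)=0,\qquad V(j)=b_1\cdots b_{j-1}\quad(j\ge1).$$
Since all $b_j\le n$, increases from $J=j$ contribute at most $n^{-1+o(1)}V(j+1)$ to the drift of $V(J)$.

If $j\ge1$ and $b_j>2$, this contribution is $n^{-\alpha_j/c-2\delta+o(1)}V(j)$. By Lemma 9, decreases contribute at most $-n^{-\alpha_j/c-\delta}V(j)/2$, so the drift is negative. Otherwise $V(j+1)\le2^k$, because the $\alpha_j$ are decreasing. In all cases the drift is at most $n^{-1+o(1)}$.

The potential must gain at least $V(k)-V(k-1)\ge V(k)/2$. By the additive drift theorem, the expected number of phases is at least
$$n^{1-o(1)}V(k)\ge n^{e_k(c)-2k\delta-o(1)}.$$
Since $\delta$ is arbitrary, the theorem follows. ∎

Together with Lemma 3, the last two theorems give our main result.

**Corollary 1** *For constants $k\ge2$ and $c>0$ and $\rho=c/\ln n$, the expected optimization time of MMAS on $\mathrm{Jump}_k$ is $n^{e_k(c)+o(1)}$. It is $\Theta(n\log n)$ for $c<\alpha_{k-1}$ and $n^{1+\Omega(1)}$ for $c>\alpha_{k-1}$.*

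On $\mathrm{Jump}_3$, for instance, the exponent is $1$ for $c\le\alpha_2$, it is $2-\alpha_2/c$ for $\alpha_2\le c\le\alpha_1$, and it is $3-(\alpha_1+\alpha_2)/c$ for $c\ge\alpha_1$. For MMAS\*, it is $3$ throughout.

## 5 Conclusions

We have shown that accepting ties and remembering earlier solutions can together take an elitist ant across a fitness valley. The (1+1) EA has only the first property and MMAS\* only the second, and both need time about $n^k$ in the settings we considered. For constant $k$, a memory of logarithmic length, $1/\rho=(\ln n)/c$ with $c<\alpha_{k-1}$, reduces this to $\Theta(n\log n)$. We have also determined the runtime exponent for all other constants $c$.

For growing $k$, the condition $\rho\le\kappa/(k^4\ln n)$ of Theorem 2 is probably not the best possible. The asymptotics of $\alpha_j$ suggest that freezing ceases to matter at $\rho$ of order $1/(k^{3/2}\log n)$, but we have not proved this. The behavior for $\rho<n^{-1/3}$ also remains open.

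## References

Benbaki, R., Benomar, Z. and Doerr, B. (2021). A rigorous runtime analysis of the 2-MMAS$_{\rm ib}$ on jump functions. *Proc. GECCO 2021*, 4–13.

Dang, D.-C., Friedrich, T., Kötzing, T., Krejca, M. S., Lehre, P. K., Oliveto, P. S., Sudholt, D. and Sutton, A. M. (2016). Escaping local optima with diversity mechanisms and crossover. *Proc. GECCO 2016*.

Darroch, J. N. (1964). On the distribution of the number of successes in independent trials. *Annals of Mathematical Statistics* 35.

Doerr, B. (2021). The runtime of the compact genetic algorithm on jump functions. *Algorithmica* 83. arXiv:1908.06527.

Droste, S., Jansen, T. and Wegener, I. (2002). On the analysis of the (1+1) evolutionary algorithm. *Theoretical Computer Science* 276.

Freidlin, M. I. and Wentzell, A. D. (1984). *Random Perturbations of Dynamical Systems*. Springer.

Gutjahr, W. J. and Sebastiani, G. (2008). Runtime analysis of ant colony optimization with best-so-far reinforcement. *Methodology and Computing in Applied Probability* 10.

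Hasenöhrl, V. and Sutton, A. M. (2018). On the runtime dynamics of the compact genetic algorithm on jump functions. *Proc. GECCO 2018*.

Hoeffding, W. (1956). On the distribution of the number of successes in independent trials. *Annals of Mathematical Statistics* 27.

Jansen, T. and Wegener, I. (2002). The analysis of evolutionary algorithms – a proof that crossover really can help. *Algorithmica* 34.

Kötzing, T., Neumann, F., Sudholt, D. and Wagner, M. (2011). Simple max-min ant systems and the optimization of linear pseudo-Boolean functions. *Proc. FOGA 2011*. arXiv:1007.4707.

Kushner, H. J. and Yin, G. G. (2003). *Stochastic Approximation and Recursive Algorithms and Applications*. Springer.

Le Cam, L. (1960). An approximation theorem for the Poisson binomial distribution. *Pacific Journal of Mathematics* 10.

Neumann, F., Sudholt, D. and Witt, C. (2007). Comparing variants of MMAS ACO algorithms on pseudo-Boolean functions. Technical Report CI-230/07, University of Dortmund. Extended version in *Swarm Intelligence* 3 (2009), 35–68.

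Opris, A., Lengler, J. and Sudholt, D. (2024). A tight $O(4^k/p_c)$ runtime bound for a $(\mu+1)$ GA on Jump$_k$ for realistic crossover probabilities. arXiv:2404.07061.

Pitman, J. (1997). Probabilistic bounds on the coefficients of polynomials with only real zeros. *Journal of Combinatorial Theory, Series A* 77.

Rowe, J. E. and Aishwaryaprajna (2019). The benefits and limitations of voting mechanisms in evolutionary optimisation. *Proc. FOGA 2019*.

Samuels, S. M. (1965). On the number of successes in independent trials. *Annals of Mathematical Statistics* 36.

Stützle, T. and Hoos, H. H. (2000). MAX-MIN ant system. *Future Generation Computer Systems* 16, 889–914.
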